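# PAC-learning gains of recurrent and convolutional weight sharing over unshared neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinon, Jungers and Delvenne compare models by the number of samples that the minimum description length principle needs with each of them. They prove an almost linear gain for polynomial-time programs over circuits, using a target of constant description length. We ask whether such a gain survives for large targets, in the two cases that motivate their work: recurrent and convolutional networks.

For recurrent networks of width $w$ run for $T$ steps, we prove that the gain over unshared networks is $\Theta(T)$ at every polynomial width. The reason is that an unshared network needs $\Omega(Tw^2)$ nodes even to beat random guessing, whereas counting neurons and parameters gives only $\Omega(Tw+w^2)$. We prove this in exact real arithmetic for the erf activation, and at logarithmic precision for almost every activation. For convolutional networks the corresponding statement is false. Their gain is bounded through the exponent of rectangular matrix multiplication, and it falls below every power of the input size once they are wide enough.

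## 1 Introduction

A model that reuses its parameters has a shorter description than its unrolled form, so one expects it to learn from fewer examples. This work determines how much of that saving is real when the competitor may be any network without shared weights.

We use the framework of Pinon, Jungers and Delvenne [1]. On inputs of size $n$, they show that Turing machines running in time $n^c$ gain a factor $\Omega(n^{1-\gamma})$ in samples over circuits, for every $\gamma>0$. They also show that the gain certified by the Occam bound is $O(n^c\log^2 n)$, and that certifying $n^{1+\gamma}$ would give superlinear circuit lower bounds for **P**. They leave Recurrent and Convolutional Neural Networks (RNNs and CNNs) for further work.

Their lower bound uses the parity function, for which a circuit must pay once to read each input. It is therefore compatible with a purely additive advantage of about $n$ samples, which would be negligible for large models. A multiplicative advantage requires showing that an unshared network pays for all the parameters again at every reuse.

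**Weight sharing and sample efficiency.** Separations between CNNs and unshared networks are known for equivariant training algorithms such as gradient descent [2, 3]. They do not constrain a learner that searches over all architectures. For RNNs with unrestricted real weights, the sample complexity grows with the number of steps [4, 5]. Our weights have logarithmically many bits, so that growth does not occur.

**Lower bounds on the size of unshared networks.** An RNN of width $w$ run for $T$ steps evaluates $Tw$ activations and performs about $Tw^2$ linear operations. Oscillation arguments such as Telgarsky's [6] bound the number of non-linear operations, so they cannot give more than $Tw$. Counting parameters cannot give more than $w^2$.

The closest result is the direct sum theorem of Saha, Xu, Ye and Yu [7] for transformers, in arithmetic circuits with exponentials. Their weights are inputs that differ between layers, and their bound is the cost of independent matrix products. Our situation is different. When $T=w$, all the linear operations of the RNN form a single matrix product, which has subcubic cost once the hidden states are known. We nevertheless prove a cubic bound, for a fixed matrix that the network may preprocess freely. We know of no earlier bound above $Tw+w^2$ for networks of unrestricted depth with multiplication nodes.

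**Objectives and formal choices.** The obstacle found in [1] applies when the precision is finite and the activation is efficiently computable. We remove each of these two conditions in turn, and obtain the exact order of the gain in both cases. Descriptions remain finite bit strings, labels remain binary, and the error is any constant below $1/2$. We do not settle the question of [1] for Boolean circuits.

**Outline.** Sections 2 and 3 define the models and the gain. Section 4 states the results. Appendix A proves them, using three technical propositions from Appendix B.

## 2 Background

### 2.1 The learning problem

Let $\mathbb V$ be a set of values. A *learning problem* consists of a function $f:\mathbb V^n\to\{0,1\}$ and a distribution $\mathcal P$ on $\mathbb V^n$. The learner receives independent pairs $(x,f(x))$ with $x\sim\mathcal P$. The *accuracy* of a hypothesis is the probability that it agrees with $f$ under $\mathcal P$.

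Throughout, we fix $\epsilon\in(0,1/2)$, $\delta\in(0,1)$, and rationals $\beta>0$, $c\ge1$ and $d>2\beta$. We put

$$w=\lceil n^\beta\rceil,\qquad T=\lceil n^c\rceil,\qquad Z=Tw^2 .$$

Asymptotic notation refers to $n\to\infty$, and its constants may depend on the fixed parameters.

### 2.2 Interpreters

**Definition 1 (Arithmetics).**

- In *exact arithmetic*, $\mathbb V=\mathbb R$ and the operators are $+,-,\times,/,\max,\exp$ and the activation $\sigma=\operatorname{erf}$. The *decision* of a value is $1$ if the value is non-negative, and $0$ otherwise.
- In *word arithmetic*, $q$ is the power of two in $[Z^{14},2Z^{14})$, $Q=\{0,\dots,q-1\}$ and $\mathbb V=\{0,\dots,q^2-1\}$. The operators are $+,-,\times$ modulo $q^2$, the map $v\mapsto\lfloor v/2\rfloor$, and an activation table $\sigma:\mathbb V\to Q$. A bounded number of further unary or binary operators may be chosen arbitrarily, before $\sigma$. The decision of a value is its parity.

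The first list is the one suggested in [1], with erf added. It expresses ReLU, tanh, GELU and softmax. The second is a finite operator set as in [1], except that words have $O(\log n)$ bits rather than a constant number.

**Definition 2 (Interpreters).** In either arithmetic we use three interpreters.

- **Unshared networks $\mathcal N$.** A network is a list of nodes. Each node is an input, an integer constant, or an operator applied to earlier nodes. The output is the decision of the last node, and it must be defined on every input. With $S$ nodes, each node is encoded in at least $\log_2 n$ and at most $O(\log(S+n))$ bits. A constant $v$ takes $O(\log(2+|v|))$ further bits.

- **Recurrent networks $\mathcal R$.** A description lists a $w\times w$ matrix $W$ and a vector $u$, with entries in $\{-w,\dots,w\}$, in a fixed format of $\Theta(w^2\log n)$ bits. With $(\xi_1,\dots,\xi_T)=(x_1,\dots,x_{n-1},0,\dots,0,x_n)$, the network computes
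$$h_0=0,\qquad a_t=Wh_{t-1}+\xi_tu,\qquad h_t=\sigma(a_t),$$
and outputs the decision of $h_{T,1}$. For $c=1$ this is an ordinary RNN. For $c>1$ it takes extra steps before reading its last input.

- **Convolutional networks $\mathcal K$.** A description lists a vector $u$ and $w\times w$ matrices $W^l_{-1},W^l_0,W^l_1$ for $l=1,\dots,D$. The entries have the same range, and the length is $\Theta(Dw^2\log n)$. At the positions $j=1,\dots,n$, with zero padding, the network computes
$$h^0_j=x_ju,\qquad h^l_j=\sigma\Big(\sum_{e=-1}^{1}W^l_e\,h^{l-1}_{j+e}\Big).$$
It outputs the decision of $\sum_j h^D_{j,1}$.

We call a matrix *admissible* if its entries are positive and its rows are distinct. We write $f_W$ for the function of the RNN with matrix $W$ and $u=(1,2,\dots,w)$.

### 2.3 The minimum description length (MDL) principle

For an interpreter $\varphi$, let $|f|_\varphi$ be the length of a shortest description of $f$. The learner $\mathit{MDL}^\varphi$ returns a shortest description consistent with the data, with any fixed rule for ties. Let $m_\varphi(f,\mathcal P)$ be the least sample size from which on it has accuracy at least $1-\epsilon$ with probability at least $1-\delta$.

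**Proposition 3 (Occam bound [8, 1]).** For every learning problem,

$$m_\varphi(f,\mathcal P)\le \bar m_\varphi(f):=\frac1\epsilon\Big(\ln\frac1\delta+|f|_\varphi+2\Big).$$

## 3 Sample efficiency gains

**Definition 4 ([1]).** The *certified gain* of $\varphi$ over $\psi$ is

$$\tilde G_{\varphi\to\psi}(n)=\sup\Big\{\frac{m_\psi(f,\mathcal P)}{\bar m_\varphi(f)}\;:\;|f|_\varphi\le n^d,\ \mathcal P\text{ arbitrary}\Big\}.$$

A lower bound on $\tilde G$ is also a lower bound on the gain $G$ of [1], whose denominator is $m_\varphi(f,\mathcal P)$.

The next proposition turns a bound on descriptions into a bound on samples, with no logarithmic loss. It is proved in Appendix B.3.

**Proposition 5.** Fix $\kappa>0$. Suppose that under $\mathcal P$ the input $x_1$ is uniform on $[0,1]$ in exact arithmetic, or on $Q$ in word arithmetic. If every unshared network of description length at most $\kappa Z\log_2n$ has accuracy below $1-\epsilon$, then $m_{\mathcal N}(f,\mathcal P)=\Omega(Z\log n)$.

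## 4 Main results: comparison of shared and unshared networks

### 4.1 Every step of a recurrence must be paid for

The *linear complexity* $L(W)$ is the least number of instructions $v\leftarrow\lambda v'+\lambda'v''$, with real coefficients, needed to compute every entry of $Wz$ up to sign from the variables $z_1,\dots,z_w$. With real constants, unrolling computes $f_W$ in $O(T(L(W)+w))$ nodes. Our first theorem says that the factor $T$ in front of $L(W)$ is necessary for every admissible matrix.

In exact arithmetic, $f_W(x,0,\dots,0,y)=1$ exactly when $y\ge Y(x)$, where $Y(x)=-(Wh_{T-1})_1$. For $\mu>0$, let $\mathcal P_\mu$ draw $x$ uniformly from $[0,1]$ and set $y=Y(x)\pm\mu$ with a uniform sign.

**Theorem 6.** Let $W$ be any admissible real matrix. Consider an unshared network in exact arithmetic, with arbitrary real constants, that has fewer than

$$\frac{T-3}{2}\,L(W)$$

nodes. Its accuracy on $(f_W,\mathcal P_\mu)$ tends to $1/2$ as $\mu\to0$. In particular, it does not compute $f_W$.

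The network only has to output one bit, and nothing is assumed about its structure. The proof shows that it must still evaluate every neuron of the first $T-1$ steps, in order. Between these evaluations, its derivative contains a linear circuit for $W$.

### 4.2 The gain of recurrent networks is the number of steps

**Theorem 7.** In exact arithmetic,

$$\tilde G_{\mathcal R\to\mathcal N}(n)=\Theta(T).$$

More precisely, for all but an $o(1)$ fraction of the matrices $W\in\{1,\dots,w\}^{w\times w}$, there is a distribution $\mathcal P$ such that

$$m_{\mathcal R}(f_W,\mathcal P)=O(w^2\log n)\qquad\text{and}\qquad m_{\mathcal N}(f_W,\mathcal P)=\Theta(Tw^2\log n).$$

For $c=1$, the linear gain thus persists for descriptions of any polynomial length. For $c>1$, the gain is superlinear.

The RNN is a program that performs $O(n^{c+2\beta})$ operations, and $\beta$ may be arbitrarily small. So in this arithmetic, an upper bound on the gain by the running time, such as the one in [1], cannot be improved by any fixed power of $n$.

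### 4.3 The same gain at logarithmic precision

Theorem 7 uses a margin $\mu$ on which we have no lower bound. For a generic activation, high precision is unnecessary.

**Theorem 8.** There are constants $C_1,C_2>0$ such that, in word arithmetic, for all but an $o(1)$ fraction of the tables $\sigma$,

$$C_1T\le\tilde G_{\mathcal R\to\mathcal N}(n)\le C_2T .$$

The lower bound is attained with $x_1$ uniform on $Q$ and all other inputs zero.

The unshared learner may use $\sigma$, and may tailor its network to the entire table. Since only one input word is non-zero, the bound also holds when inputs are presented as bits.

### 4.4 Limits on the gains of convolutional networks

A CNN uses each weight $n$ times, as does an RNN with $c=1$. Its uses are simultaneous, however, and an unshared network can batch them. Let $\omega(1,1,r)$ be the exponent, over $\mathbb Q$, of multiplying a $w\times w$ matrix by a $w\times w^r$ matrix.

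**Theorem 9.** In both arithmetics, for every $\gamma>0$,

$$\tilde G_{\mathcal K\to\mathcal N}(n)=O\big(n^{g(\beta)+\gamma}\big),\qquad g(\beta)=\beta\big(\omega(1,1,1/\beta)-2\big).$$

Strassen's algorithm gives $g(\beta)<1$ for every $\beta>0$, and Coppersmith's [9] gives $g(\beta)=0$ for $\beta\ge6$. The recent preprints [10, 11] show that $\omega(1,1,r)=2$ for $r\le1/2$, and that $\omega(1,1,r)\le1+r+1/(4r)$ otherwise. With these bounds,

$$g(\beta)\le(1-\beta/2)^2\quad(\beta\le2),\qquad g(\beta)=0\quad(\beta\ge2).$$

At width $n^2$, reusing each weight $n$ times therefore gives a certified gain of $\Theta(n)$ in a recurrence, and only $n^{o(1)}$ in a convolution.

### 4.5 Can the activation be explicit at finite precision?

Such a result would meet the obstacle of [1], whose argument adapts as follows.

**Proposition 10.** In word arithmetic, let $\beta\ge1/2$ and suppose that the table $\sigma$ can be computed from $n$ in time polynomial in $n$. If $\tilde G_{\mathcal R\to\mathcal N}(n)\notin O(n^\gamma)$ for some $\gamma>0$, then for some $\tau>0$ a language in **P** has no Boolean circuits of size $O(N^{1+\tau})$ on inputs of length $N$.

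## 5 Conclusion

We showed that the linear gain of [1] extends to recurrent networks of every polynomial width, where it equals the number of steps up to a constant factor. This holds in exact arithmetic, and at logarithmic precision with a generic activation. The certified linear gain does not extend to convolutional networks of any polynomial width.

Three questions remain open:

- Does Theorem 6 hold for tanh? Our proof uses the absence of an addition formula for erf.
- How large can the margin in Theorem 7 be?
- Is the exponent in Theorem 9 tight when it is positive?

## A Main proofs

### A.1 Proof of Theorem 6

Fix $x_0\in\mathbb R$. Let $\mathcal O$ be the ring of real-analytic germs at $x_0$, and let $\mathcal M$ be its field of fractions. The following proposition lets us differentiate a function with respect to the output of one neuron, independently of the network that computes it. It is proved in Appendix B.1.

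**Proposition 11.** For every non-constant $a\in\mathcal O$ there is an $\mathbb R$-linear derivation $\Delta_a$ of $\mathcal M$ such that $\Delta_ax=0$ and, for all $b\in\mathcal O$,

$$\Delta_ae^b=e^b\Delta_ab,\qquad \Delta_a\operatorname{erf}(b)=\operatorname{erf}'(b)\,\Delta_ab+\chi_a(b).$$

Here $\chi_a(a)=1$, $\chi_a(-a)=-1$, and $\chi_a(b)=0$ otherwise.

We restrict all networks to inputs $(x,0,\dots,0,y)$.

**Step 1: the target.** A *neuron* is a pair $(t,j)$ with $1\le t\le T-1$ and $1\le j\le w$. Its pre-activation $a_{t,j}$ is an analytic function of $x$, given by $a_{1,j}=jx$ and $a_{t+1}=W\operatorname{erf}(a_t)$. All these functions have positive derivative. So none is constant, and none is the negative of another.

Write $\Delta_{t,j}$ for $\Delta_{a_{t,j}}$. We claim that the pre-activations are pairwise distinct, and that

$$\Delta_{t,j}a_{s,i}=0\ \ (s\le t),\qquad \Delta_{t,j}a_{t+1,i}=W_{ij}\ \ (t\le T-2),\qquad \Delta_{t,j}Y\ne0. \tag{1}$$

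The pre-activations of step $1$ are distinct. Suppose that those of steps $1,\dots,t$ are. Then $\chi_{a_{t,j}}$ vanishes on all of them except $a_{t,j}$. Starting from $\Delta_{t,j}x=0$, Proposition 11 gives the first identity. It then gives $\Delta_{t,j}\operatorname{erf}(a_{t,i})=\mathbf 1[i=j]$, and hence the second identity.

Since $W_{ij}\ne0$, each $a_{t+1,i}$ differs from all earlier pre-activations. Since the rows of $W$ are distinct, the $a_{t+1,i}$ differ from each other. This completes the induction.

Finally, $-\Delta_{t,j}Y$ is a non-empty sum of products of entries of $W$ and values of $\operatorname{erf}'$. It is therefore positive.

**Step 2: networks that detect the boundary.** A *branch* of a network is an initial segment of it in which every max node is replaced by a projection onto one of its two arguments. Consider a branch whose divisors are non-zero at $p_0=(x_0,Y(x_0))$. Its nodes are analytic germs $g(x,y)$ at $p_0$. We write $\bar g(x)=g(x,Y(x))\in\mathcal O$. A *test* is a node or a difference of two nodes.

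*Claim. If some test $H$ satisfies $\bar H=0$ but $H\neq0$, then the branch has at least $\frac{T-3}2L(W)$ nodes.*

Call a node $\operatorname{erf}(g)$ a *copy* of the neuron $(t,j)$ if $\bar g=\pm a_{t,j}$. Define $r_{t,j}(g)\in\mathcal O$ along the branch as follows. It is zero on inputs and constants. For a node $g=\phi(g_1,g_2)$, put

$$r_{t,j}(g)=\partial_1\phi(\bar g_1,\bar g_2)\,r_{t,j}(g_1)+\partial_2\phi(\bar g_1,\bar g_2)\,r_{t,j}(g_2).$$

Use the same rule for unary nodes, and add $\chi_{a_{t,j}}(\bar g_1)$ when $g=\operatorname{erf}(g_1)$. Thus $r_{t,j}$ vanishes on all nodes before the first copy of $(t,j)$. By Proposition 11 and induction along the branch,

$$\Delta_{t,j}\bar g=r_{t,j}(g)+\overline{\partial_yg}\;\Delta_{t,j}Y. \tag{2}$$

*(a) Every neuron has a copy.* Suppose that $(t,j)$ has none. Let $R$ be the set of germs obtained from $x$, $y$, the real constants and the nodes by $+,-,\times,\exp$, and division by germs that are non-zero at $p_0$. Since $\operatorname{erf}'(b)=\frac2{\sqrt\pi}e^{-b^2}$, the set $R$ is closed under $\partial_y$.

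Appending these operations to the branch creates no copy. So (2) holds on $R$ with $r_{t,j}=0$. As $\Delta_{t,j}Y\neq0$, any $g\in R$ with $\bar g=0$ also has $\overline{\partial_yg}=0$. Hence $\overline{\partial_y^kH}=0$ for all $k\ge0$. All Taylor coefficients of $H$ in the coordinates $(x,\,y-Y(x))$ then vanish, which contradicts $H\ne0$.

*(b) The copies appear in order.* Let $\mathrm{pos}(t,j)$ be the position of the first copy of $(t,j)$, and let $g_{t,j}$ be the argument of that copy. Apply (2) to $g_{t,j}$. The left side is zero by (1). Also $r_{t,j}(g_{t,j})=0$, because $g_{t,j}$ precedes the first copy. Therefore

$$\overline{\partial_yg_{t,j}}=0\quad\text{for every neuron }(t,j).$$

Applying (2) to $g_{t+1,i}$, for $t\le T-2$, now gives

$$r_{t,j}(g_{t+1,i})=\pm W_{ij}, \tag{3}$$

with a sign that does not depend on $j$. This is non-zero, so $\mathrm{pos}(t,j)<\mathrm{pos}(t+1,i)$ for all $i$ and $j$.

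*(c) Any two consecutive steps contain a linear circuit for $W$.* Put $s_t=\min_j\mathrm{pos}(t,j)$ and fix $t\le T-3$. Attach to every node the real linear form

$$\Lambda(g)=\sum_j r_{t,j}(g)(x_0)\,z_j .$$

It is zero before position $s_t$. At every later node it is a linear combination of at most two earlier forms or variables. In particular, at an erf node it combines the form of the argument with at most one variable, because the pre-activations are distinct up to sign.

By (b), the nodes $g_{t+1,i}$ precede position $s_{t+2}$. By (3), their forms are $\pm(Wz)_i$. Hence $s_{t+2}-s_t\ge L(W)$. Summing over the odd $t\le T-3$ proves the claim.

**Step 3: accuracy.** Take a network with fewer than $\frac{T-3}2L(W)$ nodes. For each branch, the set of $x$ at which the branch is defined on $(x,Y(x))$ is open. For each of its tests $H$, the function $H(x,Y(x))$ is analytic on that set, and has countably many isolated zeros. There are finitely many branches and tests, so all these isolated zeros form a countable set $E$.

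Let $x_0\notin E$, and let $H$ be a test of a branch defined at $p_0$. If $H(p_0)=0$, then $\bar H=0$, and the claim gives $H=0$. In every case, $H$ has constant sign near $p_0$.

By induction along the network, each max node therefore equals one fixed argument near $p_0$. So the network agrees with a single branch near $p_0$, and its decision is constant there. For small $\mu$, it is then correct on exactly one of the two points $(x_0,Y(x_0)\pm\mu)$. Dominated convergence finishes the proof. ∎

### A.2 Proof of Theorem 7

Unrolling an RNN gives $O(Z)$ nodes, so $|f|_{\mathcal N}=O(Z\log n)$. Every RNN description has length $\Theta(w^2\log n)$. Proposition 3 gives all the upper bounds. This argument applies in both arithmetics.

By Proposition 12 below, all but an $o(1)$ fraction of the matrices are admissible and have $L(W)>w^2/20$. Fix such a matrix. For large $n$, we have $\frac{T-3}2L(W)>Z/50$.

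There are finitely many networks of description length at most $(Z/50)\log_2n$, and each has at most $Z/50$ nodes. By Theorem 6, there is a single $\mu>0$ for which all of them have accuracy below $1-\epsilon$ on $(f_W,\mathcal P_\mu)$. Proposition 5 gives $m_{\mathcal N}(f_W,\mathcal P_\mu)=\Omega(Z\log n)$. ∎

### A.3 Proof of Theorem 8

Let $W$ be uniform among the admissible matrices in $\{1,\dots,w\}^{w\times w}$. For a small constant $\kappa\le1/4$, put $S=\lfloor\kappa Z\rfloor$ and $k=\lceil4\kappa w^2\rceil$. Inputs are $(x,0,\dots,0)$ with $x$ uniform on $Q$. No overflow occurs in the RNN, since $w^2<q$.

Fix $\gamma>0$. We show that, with probability $1-o(1)$ over $W$ and a uniform table, every network with at most $S$ nodes has accuracy at most $1/2+2\gamma$. Taking $2\gamma<1/2-\epsilon$, Proposition 5 then gives the lower bound. The upper bound was proved in A.2.

We call the argument of a $\sigma$-node a *query*. Forcing an order on the queries to a random function is a standard idea from pebbling arguments [12]. We must also bound the work done between queries, for networks chosen after the table.

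For a table $\tau$, let $\tau[a\mapsto h]$ be the table obtained by writing $h_i$ at address $a_i$, for $i=1,\dots,w$ in turn.

**Step 1: few matrices are easy.** A *fragment* is a list of at most $k$ instructions, each applying an operator to explicit words or to earlier results. There are $q^{O(k)}$ fragments.

Call $W$ *easy for* $\tau$ if there are a fragment $\Pi$ and vectors $a\in\mathbb V^w$ and $h'\in Q^w$ with the following property. For at least a $1/Z$ fraction of the $h\in Q^w$, the run of $\Pi$ with table $\tau[a\mapsto h][Wh\mapsto h']$ queries every entry of $Wh$.

*Claim. If $\kappa$ is small enough, at most $w^{w^2/2}$ matrices are easy for any given table.*

Fix $\tau,\Pi,a,h'$, and let $W$ have the property. For $J\subsetneq\{1,\dots,w\}$, let $\Gamma_J(h)$ be the set of queries made when the second overwriting is performed only for the indices in $J$. This set has at most $k$ elements, and it depends on $W$ only through the rows in $J$.

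Suppose that the full run queries every entry of $Wh$. Consider its first query of the form $(Wh)_i$ with $i\notin J$. The two runs agree until then, so that query lies in $\Gamma_J(h)$. Consequently some row $v$ with index outside $J$ is *popular*, meaning that

$$\Pr_h\big[v\cdot h\in\Gamma_J(h)\big]\ge\frac1{wZ}.$$

Take $M$ distinct popular vectors. For each $h$, the number of them with $v\cdot h\in\Gamma_J(h)$ is at most $k$ plus the number of pairs with $v\cdot h=v'\cdot h$. Each pair collides with probability at most $1/q$. Thus

$$\frac M{wZ}\le k+\frac{M^2}q.$$

This fails for $M=Z^3$, so there are fewer than $Z^3$ popular vectors.

Starting from $J=\emptyset$, we can therefore specify $W$ one row at a time, with at most $wZ^3$ choices each time. Summing over $\Pi,a,h'$ gives $q^{O(k+w)}$ easy matrices. Since $q=w^{O(1)}$, the claim follows.

**Step 2: planted paths.** A *path* is a tuple $\pi=(x,h_1,\dots,h_T)\in Q\times(Q^w)^T$. Its *addresses* are the entries of $a_1=xu$ and of $a_{t+1}=Wh_t$ for $t<T$. For a table $\sigma$, put

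$$\sigma_0=\sigma,\qquad\sigma_t=\sigma_{t-1}[a_t\mapsto h_t],\qquad\sigma[\pi]=\sigma_T.$$

For fixed $W$, compare two experiments that produce a table and $m$ paths.

- In the *true* experiment, the table is uniform, and the paths are the trajectories of the RNN on $m$ independent inputs.
- In the *planted* experiment, the paths are independent and uniform, and they are written one after another into a uniform table.

If table entries are sampled only when needed, the two experiments make the same draws until two addresses coincide. By admissibility, each pair of planted addresses coincides with probability at most $1/q$. Hence

$$\text{the probability of a coincidence, and the total variation distance, are at most }(mTw)^2/q. \tag{4}$$

The same holds for truncated paths. For uniform $\pi$, define

$$e(\sigma,W)=\sum_{t=1}^T\Pr_\pi[W\text{ is easy for }\sigma_{t-1}].$$

At least half of all matrices are admissible. So (4) and Step 1 give, for uniform $\sigma$,

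$$\mathbb E\,e(\sigma,W)\le T\big(2w^{-w^2/2}+(Tw)^2/q\big)=o(1). \tag{5}$$

**Step 3: one planted path.** Fix $\sigma$, $W$ and a network with at most $S$ nodes. Draw a uniform path $\pi$, and run the network on $x$ with table $\sigma[\pi]$. We claim that

$$\Pr_\pi[\text{the output is the parity of }h_{T,1}]\le\frac12+\frac{(S+1)(Tw)^2}q+\frac TZ+e(\sigma,W). \tag{6}$$

Let $R_{t,j}$ be the run in which we plant only the steps before $t$ and the entries of step $t$ other than $j$. The actual run agrees with $R_{t,j}$ until it queries $a_{t,j}$ or an address of a later step.

The run $R_{t,j}$ does not depend on $h_{t,j}$ or on $h_{t+1},\dots,h_T$. Given all the other variables, each address of a later step takes any particular value with probability at most $1/q$, because $W$ has no zero entry. So the actual run queries a later step without first querying $a_{t,j}$ with probability at most $STw/q$.

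Call the run *orderly* if this happens for no $(t,j)$ and all addresses are distinct. The second term of (6) bounds the probability that the run is not orderly.

If the run never queries $a_{T,1}$, it equals $R_{T,1}$, whose output is independent of $h_{T,1}$. This accounts for the term $1/2$.

It remains to consider orderly runs that query $a_{T,1}$. Let $s_t$ be the position of the first query to an entry of $a_t$. For $t\le T-2$, every entry of $a_{t+1}$ is queried strictly between $s_t$ and $s_{t+2}$. Moreover, some such $t$ has

$$s_{t+2}-s_t\le \frac{2S}{T-2}\le k.$$

For each $t$, define a fragment $\Pi_t$ as follows. Run the network with table $\sigma_{t-1}$ up to the first node that queries an entry of $a_t$. Take that node and at most $k-1$ following nodes, stopping early only if the network ends. Substitute the values of inputs, constants and earlier nodes. If there is no such node, let $\Pi_t$ be empty.

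The objects $\Pi_t$, $a_t$ and $\sigma_{t-1}$ depend only on $x,h_1,\dots,h_{t-1}$. In an orderly run, $\Pi_t$ starts at position $s_t$, and with table $\sigma_{t+1}$ it reproduces the actual run on its positions before $s_{t+2}$. So if $s_{t+2}-s_t\le k$, it queries every entry of $Wh_t$.

Now condition on $x,h_1,\dots,h_{t-1}$ and $h_{t+1}$. If $W$ is not easy for $\sigma_{t-1}$, this last event has probability below $1/Z$ over $h_t$. Summing over $t$ gives the last two terms of (6).

**Step 4: networks chosen after the table.** Perform the planted experiment with $m=Z^2$ paths $\pi^1,\dots,\pi^m$, whose inputs are $x^1,\dots,x^m$. Let $\sigma$ be the initial table and $\sigma^*$ the final one.

By (5) and Markov's inequality, with probability $1-o(1)$ the bound (6) is at most $1/2+\gamma/2$. Given $\sigma$ and $W$, the paths are independent. There are $q^{O(S)}=2^{o(m)}$ networks with at most $S$ nodes. Hoeffding's inequality and a union bound therefore show that, with probability $1-o(1)$:

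(i) every such network, run on $x^j$ with table $\sigma[\pi^j]$, outputs the parity of $h^j_{T,1}$ for at most $(1/2+\gamma)m$ indices $j$.

Let $N^*$ be a most accurate network with at most $S$ nodes for $(\sigma^*,W)$, chosen by a fixed rule. In the true experiment, $N^*$ is independent of the $m$ inputs. We claim that there, with probability $1-o(1)$:

(ii) the fraction of indices $j$ on which $N^*$ outputs the parity of $h^j_{T,1}$ is at least its accuracy minus $\gamma$;

(iii) on each input $x^j$, it queries no address of any other path.

Statement (ii) follows from Hoeffding's inequality. For (iii), given the table and $W$, let $\lambda$ be the largest probability that a particular word is an address of a random trajectory. Two independent trajectories share an address with probability at least $\lambda^2$. So (4) gives $\mathbb E\lambda^2\le(2Tw)^2/q$. Hence (iii) fails with probability at most

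$$m^2S\,\mathbb E\lambda\le 2Z^6/\sqrt q=o(1).$$

By (4), statements (ii) and (iii) also hold with probability $1-o(1)$ in the planted experiment. Under (iii), the runs of $N^*$ on $x^j$ with tables $\sigma^*$ and $\sigma[\pi^j]$ coincide. Then (i) and (ii) bound its accuracy by $1/2+2\gamma$. This conclusion concerns only $(\sigma^*,W)$, so (4) transfers it to a uniform table. ∎

### A.4 Proof of Theorem 9

Take a shortest CNN description of $f$, with $D\le n^d$ layers. The linear part of a layer consists of three products of a $w\times w$ matrix by a $w\times n$ matrix. Write $\omega=\omega(1,1,1/\beta)$.

For every $\gamma'>0$, a fixed bilinear scheme over $\mathbb Q$, applied recursively to depth $O(\log n)$, computes such a product in $O(w^{\omega+\gamma'})$ operations. The rest of the layer takes $O(nw)$ operations. This is $O(w^\omega)$, since $\omega\ge1+1/\beta$.

In word arithmetic, we clear the denominators of the scheme, compute over the integers, and divide and reduce modulo $q^2$ at the end. All intermediate integers have $O(\log n)$ bits. Halving extracts bits, and the maps $vv'$ and $1-v$ simulate Boolean gates. So each integer operation costs $(\log n)^{O(1)}$ nodes.

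In both arithmetics we obtain $|f|_{\mathcal N}\le Dw^{\omega+\gamma'}(\log n)^{O(1)}$, while $|f|_{\mathcal K}=\Omega(Dw^2)$. Proposition 3, with $\gamma'<\gamma/\beta$, gives the result. ∎

### A.5 Proof of Proposition 10

Consider the language of triples consisting of $n$ in unary, an RNN description, and an input that this RNN accepts. It lies in **P**. Since $n\le w^2$, its instances have length $N=\Theta(w^2\log n)$.

Suppose that it has circuits of size $O(N^{1+\tau})$ for every $\tau>0$. Hardwire the description, and simulate the circuit as in A.4. This gives $|f|_{\mathcal N}=O(N^{1+\tau}\log n)$ for every RNN function $f$. By Proposition 3, $\tilde G_{\mathcal R\to\mathcal N}=O(N^\tau\log n)$. For small $\tau$ this is $O(n^\gamma)$, a contradiction. ∎

## B Technical propositions

### B.1 Derivations: proof of Proposition 11

We use Ax's method of differential forms [13], with a structure-equation argument in the spirit of [14]. Related facts about error functions appear in the theory of integration in finite terms [15]. We claim no novelty for the method, and prove the precise statement that we need.

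Let $\Omega$ be the $\mathcal M$-space of Kähler differentials of $\mathcal M$ over $\mathbb R$, and let $\mathrm d$ denote the exterior derivative. Write $f'$ for the ordinary derivative of $f\in\mathcal M$. We use three standard facts:

- The $\mathbb R$-linear derivations of $\mathcal M$ correspond to the linear forms on $\Omega$.
- Two elements have linearly dependent differentials exactly when they are algebraically dependent over $\mathbb R$.
- There is an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(f\,\mathrm dg)=f'\,\mathrm dg+f\,\mathrm d(g')$.

For $b\in\mathcal O$, put

$$\theta(b)=e^{-b}\,\mathrm d(e^b)-\mathrm db.$$

The map $\theta$ is additive, and $\mathcal L\theta(b)=0$ and $\mathrm d\theta(b)=0$. If $\theta(b)=0$, then $b$ and $e^b$ are algebraically dependent, so $b$ is constant. Let $\Theta$ be the $\mathcal M$-span of all the $\theta(b)$. It is stable under $\mathcal L$.

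Next put

$$\eta(b)=\mathrm d\operatorname{erf}(b)-\operatorname{erf}'(b)\,\mathrm db-\operatorname{erf}(b)\,\theta(-b^2).$$

With $\zeta=\operatorname{erf}'(b)$, we have $\theta(-b^2)=\mathrm d\zeta/\zeta+2b\,\mathrm db$. Direct computation then gives

$$\mathcal L\eta(b)=0,\qquad \mathrm d\eta(b)=\theta(-b^2)\wedge\eta(b).$$

*Claim. If $b_1,\dots,b_k$ are non-constant and pairwise distinct up to sign, then the forms $\eta_i=\eta(b_i)$ are linearly independent modulo $\Theta$.*

Otherwise, take a shortest relation $\nu=\sum_{i=1}^k\lambda_i\eta_i\in\Theta$, with $\lambda_1=1$. Applying $\mathcal L$ gives $\sum_{i>1}\lambda_i'\eta_i\in\Theta$. By minimality, all the $\lambda_i$ are real constants, and so $\mathcal L\nu=0$.

Expand $\nu$ in a basis of $\Theta$ made of forms $\theta(b)$. Since $\mathcal L\nu=0$, the coefficients are real constants. Hence $\mathrm d\nu=0$. With $\theta_i=\theta(-b_i^2)$, this reads

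$$0=\sum_i\lambda_i\,\theta_i\wedge\eta_i=\theta_1\wedge\nu+\sum_{i>1}\lambda_i(\theta_i-\theta_1)\wedge\eta_i .$$

The forms $\eta_2,\dots,\eta_k$ are independent modulo $\Theta$. Therefore $\theta_i=\theta_1$ for all $i$, and $\theta_1\wedge\nu=0$.

Write $b=b_1$. The first conclusion gives $b_i^2=b^2+\kappa_i$ with real $\kappa_i$, where $\kappa_i\ne0$ for $i>1$. Since $\theta_1\ne0$, the second gives $\nu=\lambda_0\theta_1$. Applying $\mathcal L$ shows that $\lambda_0$ is real. Define

$$\psi=\frac{\lambda_0+\sum_{i=1}^k\lambda_i\operatorname{erf}(b_i)}{\operatorname{erf}'(b)},\qquad B=\sum_{i=1}^k\lambda_ie^{-\kappa_i}b_i .$$

The relation $\nu=\lambda_0\theta_1$ becomes

$$\mathrm d\psi=\mathrm dB+2b\psi\,\mathrm db .$$

Each $\mathrm db_i$ is a multiple of $\mathrm db$, so $\psi$ is algebraic over $\mathbb R(b)$. In the finite extension $\mathbb R(b_1,\dots,b_k,\psi)$ of $\mathbb R(b)$, the derivation $\partial=\partial/\partial b$ thus satisfies

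$$\partial\psi-2b\psi=\partial B.$$

The normalized trace to $\mathbb R(b)$ commutes with $\partial$. It sends $b_i$ to zero for $i>1$, because $b^2+\kappa_i$ is not a square in $\mathbb R(b)$. So the normalized trace $\rho$ of $\psi$ is a rational function of $b$ with

$$\partial\rho-2b\rho=1 .$$

A complex pole of $\rho$ would give a pole on the left side. A non-zero polynomial $\rho$ would give a left side of positive degree. The function $\rho=0$ also fails. This contradiction proves the claim.

We have $\eta(-b)=-\eta(b)$, and $\eta(b)=0$ for constant $b$. By the claim, some linear form on $\Omega$ vanishes on $\Theta$ and takes the value $\chi_a(b)$ on every $\eta(b)$. The corresponding derivation $\Delta$ satisfies both chain rules of the proposition.

The ordinary derivative vanishes on all the forms $\theta(b)$ and $\eta(b)$. Hence $\Delta_af=\Delta f-(\Delta x)f'$ satisfies the same rules, and also $\Delta_ax=0$. ∎

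### B.2 Most small integer matrices are hard

**Proposition 12.** All but an $o(1)$ fraction of the matrices in $\{1,\dots,w\}^{w\times w}$ are admissible and satisfy $L(W)>w^2/20$.

*Proof.* Some two rows coincide with probability at most $w^{2-w}$.

For the second property we use a standard counting argument. By [16], a list of $M$ polynomials of degree at most $D$ in $v$ variables has at most $\binom{MD+v}{v}\le(MD+1)^v$ zero-patterns.

Put $k=\lfloor w^2/20\rfloor$. A linear program with $k$ instructions has at most $(k+w)^{2k}(2k+2w)^w$ choices of operands, outputs and signs. For each choice, the entries $P_{ij}$ of the computed matrix are polynomials of degree at most $k$ in the $2k$ coefficients.

If that matrix has entries in $\{1,\dots,w\}$, it is determined by the zero-pattern of the $w^3$ polynomials $P_{ij}-s$, where $1\le s\le w$. For large $w$, the number of matrices with $L(W)\le k$ is therefore at most

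$$(k+w)^{2k}(2k+2w)^w(w^3k+1)^{2k}\le w^{14k+3w}=o\big(w^{w^2}\big).\qquad∎$$

### B.3 Number of necessary samples: proof of Proposition 5

We first recall a fact that goes back to Sholomov [18]. Any labelling of $m$ distinct strings of $k=O(\log m)$ bits is realized by a Boolean circuit of size $O(m/\log m)$.

To see this, apply a random $\mathbb F_2$-linear map to $\lceil\log_2 2m\rceil$ bits. Each string collides with another with probability below $1/2$. So some map isolates at least half of the strings, and it costs $O(\log^2m)$ gates.

Two tables, indexed by the hash value, record whether it belongs to an isolated string and give that string's label. By Lupanov's bound of $O(2^r/r)$ gates for any function of $r$ bits [17], the tables cost $O(m/\log m)$ gates. Recursing on the remaining strings gives a total of

$$\sum_{0\le j\le\log_2m}O\Big(\frac{m2^{-j}}{\log(2+m2^{-j})}+\log^2m\Big)=O\Big(\frac m{\log m}\Big).$$

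Now draw $m$ samples, where $Z\le m\le Z^2$.

In word arithmetic, their first coordinates are distinct except with probability $m^2/q\le1/m$. Their $O(\log m)$ bits can be extracted with $O(\log m)$ nodes.

In exact arithmetic, put $k=\lceil3\log_2m\rceil$. Except with probability $3/m$, the samples have distinct first $k$ binary digits of $x_1$, and every value $2^kx_1$ is at distance at least $m^{-2}$ from the integers. Starting from $v=x_1$, these digits are then extracted by repeating

$$\mathit{bit}\leftarrow\min\{1,\max\{0,\,2^km^2(2v-1)\}\},\qquad v\leftarrow2v-\mathit{bit}.$$

In both arithmetics, simulating the Boolean circuit gives a consistent network with $O(m/\log m)$ nodes and constants of $O(\log m)$ bits. Since $m\ge n$, its description length is at most $Cm$ for a constant $C$.

Take $m=\lfloor\kappa Z\log_2n/C\rfloor$, which lies in $[Z,Z^2]$ for large $n$. With probability at least $1-3/m>\delta$, the learner $\mathit{MDL}^{\mathcal N}$ returns a description of length at most $\kappa Z\log_2n$. By hypothesis, its accuracy is then below $1-\epsilon$. Hence $m_{\mathcal N}(f,\mathcal P)>m$. ∎
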